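# Evolutionary Stability Beyond Strict Equilibria in Discounted Finite-state Mean Field Games with Slow Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the evolutionary model of Pedroso, Agazzi, Heemels, and Salazar, in which many players move through finitely many states and revise their policies by comparing discounted payoffs. They proved that strict mixed stationary Nash equilibria (MSNE) are locally stable, and left open the stability of generic MSNE under slow revisions. We give a criterion that applies at every discount factor, assuming irreducible state dynamics and continuously differentiable rewards. It concerns regular MSNE, which we show to be generic, and asks that finitely many signs be negative and that the products of finitely many projections be bounded. If it holds and revisions are slow, the set of MSNE with the same state-action distribution is locally exponentially stable under every imitative or pairwise comparison protocol that responds at least linearly to small payoff differences. If only one class of players mixes and its states have distinct optimal values, the criterion is also necessary. It holds in well-conditioned congestion games with patient players. In one two-state congestion game, it holds exactly for discount factors $\beta\ge 2-18/\sqrt{161}$.

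## I. Introduction

Terminals sharing a wireless channel and commuters spending travel credits face the same kind of problem. What an action earns today depends on the crowd, and the action also changes an individual state that matters tomorrow. Finite-state mean field games describe such populations. Their equilibria are useful predictions only if a disturbed population finds its way back. Evolutionary game theory tests this by letting players revise their decisions with simple myopic rules [4].

Pedroso, Agazzi, Heemels, and Salazar [1] built such a model for discounted payoffs. They introduced the MSNE for this setting and related it to the rest points of the dynamics. They then proved that a *strict* MSNE is locally asymptotically stable under all imitative, separable excess payoff, and pairwise comparison protocols [1, Theorem 6]. Their conclusion asks for conditions that cover generic MSNE when revisions are much slower than state transitions.

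> A strict MSNE has one optimal policy per class, whereas congestion tends to spread players over several. This causes two difficulties. MSNE typically form continua once players mix in two states. Moreover, under discounting, players in different states can rank two policies in opposite orders arbitrarily close to equilibrium.

Related results address other settings. Sufficient conditions for stability are given in [2] for average payoffs, which do not depend on the initial state. Grassi [3] treats the finite-population approximation of the discounted model. Different adjustment processes for discounted games appear in [8], [9]. In static games, a regular evolutionarily stable strategy is stable under smooth imitative dynamics [5] and under impartial pairwise comparison and separable excess payoff dynamics [6], though not under all payoff-monotone dynamics [7].

This paper makes four contributions, all for irreducible state dynamics and continuously differentiable rewards. First, we define regular MSNE and prove that regularity is generic (Theorem 1). Second, we give a condition on the game alone that makes a regular MSNE stable, as a set, under slow revisions by any responsive imitative or pairwise comparison protocol (Theorem 2). This result contains the strict case. Third, we prove that the condition is necessary when one class mixes and its states have distinct optimal values (Theorem 3). For generic single-class games, the criterion is therefore exact. Fourth, we evaluate it for scalar interactions, for well-conditioned congestion games with patient players (Theorem 4), and in an example with a sharp discount threshold.

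Two tools come from other fields. Invariant norms, and the use of irreducibility to separate boundedness from exponential growth, come from the theory of linear inclusions [10], [11]. Norms adapted to a finite family of oblique projections come from work on the Skorokhod problem [12], [13].

### A. Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $|\cdot|$. The vector of ones is $\mathbf 1$, and $[t]_+=\max\{t,0\}$. The letter $K$ denotes a positive constant that may change between lines.

## II. Model

This section recalls the mean field model of [1].

### A. Mean Field Game

- *Population:* There are finitely many classes $c$, with masses $m^c>0$ that sum to one.
- *States and actions:* Class $c$ has a finite state set $\mathcal S^c$, and each state has a finite nonempty action set. States of different classes are distinct. We write $\mathcal S$ for the set of all states and $\mathcal K$ for the set of all state-action pairs.
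- *Transitions:* Players of class $c$ act at rate $R^c>0$. Action $a$ in state $s$ leads to $s'$ with probability $\phi(s'|s,a)$.
- *Policies:* $\mathcal U^c$ is the set of deterministic stationary policies of class $c$, and $P_u(s,s')=\phi(s'|s,u(s))$. States and policies that appear in one term always belong to the same class.
- *Distribution:* $\mu[s,u]\ge0$ is the mass in state $s$ that uses policy $u$, and $X$ is the polytope of these distributions. The *outcome* of $\mu$ is $z(\mu)\in\mathbb R^{\mathcal K}$, where $z(\mu)[s,a]=\sum_{u:u(s)=a}\mu[s,u]$.
- *Payoff:* The single-stage rewards form a vector $r(z)\in\mathbb R^{\mathcal K}$. For $\beta\in(0,1)$, the payoff of $u$ from $s$ is

$$F^s_u(\mu)=\langle d^{s,u},r(z(\mu))\rangle,\qquad d^{s,u}[s',a]=\mathbb 1\{u(s')=a\}\sum_{t\ge0}\beta^tP_u^t(s,s').$$

Thus the first reward is collected in the current state, as in [3] and in the dynamic programming arguments of [1].

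### B. Evolutionary Decision Model

Each class has a revision protocol. A player in state $s$ switches from $u$ to $v$ at rate $\rho_{uv}(F,\sigma)\ge0$, evaluated at $F=F^s(\mu)$ and $\sigma=\mu[s,\cdot]$. We use three families, in which all rate functions are nonnegative and Lipschitz.

- *Imitative:* $\rho_{uv}=\pi_{uv}(F,\sigma)\,\sigma_v/\mathbf 1^\top\sigma$, where $F_v\ge F_u\iff\pi_{kv}-\pi_{vk}\ge\pi_{ku}-\pi_{uk}$ for all $u,v,k$.
- *Pairwise comparison:* $\rho_{uv}=\tau_{uv}(F)$, which is positive exactly when $F_v>F_u$.
- *Separable excess payoff:* $\rho_{uv}=\tau_v(\hat F_v)$, which is positive exactly when $\hat F_v:=F_v-F^\top\sigma/\mathbf 1^\top\sigma$ is positive.

Let $j^s_{uv}=\mu[s,u]\rho_{uv}-\mu[s,v]\rho_{vu}$ be the net flow from $u$ to $v$ in state $s$. The evolutionary dynamics are

$$\dot\mu[\cdot,u]=R^c(P_u^\top-I)\mu[\cdot,u]+f[\cdot,u],\qquad f[s,u]=\sum_vj^s_{vu}.\tag{1}$$

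They are well posed on $X$ [1, Theorem 1]. Revisions are *slow* when the protocols are fixed and $R:=\min_cR^c$ is large.

### C. Assumptions

The following assumptions hold throughout. The second is [1, Assumption 3].

**Assumption 1.** The map $r$ is continuously differentiable on a neighborhood of $z(X)$.

**Assumption 2.** Every $P_u$ is irreducible.

Let $\eta^u>0$ be the stationary distribution of $P_u$. Define $z^u\in\mathbb R^{\mathcal K}$ by $z^u[s,a]=\eta^u(s)\mathbb 1\{u(s)=a\}$, with zeros outside the class of $u$.

## III. Solution Concept

### A. MSNE and Equilibrium Sets

**Definition 1 (MSNE [1]).** A distribution $\mu\in X$ is an MSNE if each $\mu[\cdot,u]$ is a multiple of $\eta^u$, and $\mu[s,u]>0$ implies $F^s_u(\mu)=\max_vF^s_v(\mu)$.

Fix an MSNE $\mu^\star$ with outcome $z^\star$, and let $V^\star(s)=\max_uF^s_u(\mu^\star)$. By Lemma 1 in Appendix A, a policy that attains this maximum from one state attains it from every state. We call such a policy *optimal* and write $\mathcal U^c_\star$ for the optimal policies of class $c$. The class *mixes* if $|\mathcal U^c_\star|\ge2$. The MSNE is *strict* if no class mixes.

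Different mixtures of policies can have the same outcome, so an MSNE need not be isolated. We therefore study its *equilibrium set*

$$\mathcal E=\{\mu\in X:\mu\text{ is an MSNE and }z(\mu)=z^\star\}.$$

This is a polytope, and it equals $\{\mu^\star\}$ in the strict case.

### B. Regular MSNE

Let $T^c=\operatorname{span}\{z^v-z^u:u,v\in\mathcal U^c_\star\}$, $T=\bigoplus_cT^c$, and $A=Dr(z^\star)$. Let $\mathcal I$ be the set of triples $i=(s,u,v)$ with $u\ne v$ optimal, where each unordered pair is listed once per state. For $y\in T$, define

$$e_i=z^v-z^u,\qquad \ell_i(y)=\langle d^{s,v}-d^{s,u},Ay\rangle.$$

A set $U$ of optimal policies is *spanning* if, for every class $c$, it meets $\mathcal U_\star^c$ and the differences $z^v-z^u$ with $u,v\in U\cap\mathcal U^c_\star$ span $T^c$.

**Definition 2 (Regular MSNE).** The MSNE $\mu^\star$ is regular if:

- **(R1)** at every point of $\mathcal E$, the policies with positive mass form a spanning set;
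- **(R2)** the only $y\in T$ with $\ell_i(y)=0$ for all $i\in\mathcal I$ is $y=0$.

Strict MSNE are regular, with $T=\{0\}$.

**Theorem 1.** *For Lebesgue almost every $b\in\mathbb R^{\mathcal K}$, every MSNE of the game with rewards $r+b$ is regular and has pairwise distinct values $V^\star(s)$.*

*Proof.* See Appendix B. ∎

## IV. Evolutionary Stability of MSNE

### A. Equalizers

Suppose that the outcome is displaced by $y\in T$. To first order, $\ell_i(y)$ is the advantage of $v$ over $u$ seen from $s$. Transferring players between these two policies moves $y$ along $e_i$. If $\lambda_i:=\ell_i(e_i)$ is negative, transfers toward the better policy erode its advantage, which vanishes at

$$\Pi_iy=y-\frac{\ell_i(y)}{\lambda_i}\,e_i.$$

We call the projection $\Pi_i:T\to T$ an *equalizer*.

**Definition 3 (Bounded equalizers).** A regular MSNE has bounded equalizers if $\lambda_i<0$ for all $i\in\mathcal I$ and the set of all finite products of the $\Pi_i$ is bounded.

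The products are bounded exactly when some norm $N$ on $T$ satisfies $N(\Pi_iy)\le N(y)$ for all $i$ and $y$. Indeed, one can take $N(y)=\sup_P|Py|$, where $P$ ranges over all products, including the empty one. The condition involves neither the protocols nor the rates $R^c$.

### B. Local Stability of Regular MSNE

**Definition 4 (Responsive protocol).** A protocol is responsive if there is $L>0$ with the following property. For all $\mu$ near $\mathcal E$, all states, and all distinct optimal $u,v$ with $F_v\ge F_u$,

$$\pi_{uv}-\pi_{vu}\ge L(F_v-F_u),\qquad\tau_{uv}\ge L(F_v-F_u),\qquad\text{or}\qquad\tau_v\ge L\hat F_v,$$

according to its family.

The replicator protocol $\pi_{uv}=[F_v-F_u]_+$, the Smith protocol $\tau_{uv}=[F_v-F_u]_+$, and the Brown–von Neumann–Nash protocol $\tau_v=[\hat F_v]_+$ are always responsive. The definition requires neither smoothness nor equal treatment of the policies.

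**Theorem 2.** *Let $\mu^\star$ be a regular MSNE with bounded equalizers. Let each class use a responsive imitative or pairwise comparison protocol. A class with at most two optimal policies may instead use a responsive separable excess payoff protocol. Then there is $R_0\ge0$ such that, whenever $R>R_0$:*

1. *The set $\mathcal E$ is locally asymptotically stable under (1).*
2. *If no class uses an excess payoff protocol, there are $K,\kappa>0$ such that every trajectory starting near $\mathcal E$ converges to a single MSNE in $\mathcal E$ and satisfies*
$$\operatorname{dist}(\mu(t),\mathcal E)\le Ke^{-\kappa t}\operatorname{dist}(\mu(0),\mathcal E).$$

*If $\mu^\star$ is strict, one can take $R_0=0$.*

*Proof.* See Appendix C. ∎

For a strict MSNE, Definitions 2–4 impose nothing. Under Assumption 1, the case $T=\{0\}$ therefore recovers [1, Theorem 6].

### C. Instability Without Bounded Equalizers

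**Theorem 3.** *Let $\mu^\star$ be a regular MSNE at which exactly one class mixes, and let the values $V^\star(s)$ of that class be pairwise distinct. Suppose that $\mu^\star$ does not have bounded equalizers. Then there is a responsive pairwise comparison protocol for that class under which $\mathcal E$ is Lyapunov unstable for all sufficiently large $R$. The other classes may use any protocols from Section II-B.*

*Proof.* See Appendix D. ∎

Theorems 1–3 combine into an exact criterion.

**Corollary 1.** *Consider a game with one class and rewards $r+b$. For almost every $b$, the following are equivalent at every MSNE:*

1. *The MSNE has bounded equalizers.*
2. *Under each responsive imitative or pairwise comparison protocol, $\mathcal E$ is locally exponentially stable for all large $R$.*
3. *Under each responsive pairwise comparison protocol, $\mathcal E$ is Lyapunov stable for an unbounded set of values of $R$.*

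> Theorem 3 does not extend to several mixing classes, because each class reacts only to its own payoffs. Take two one-state classes with two actions each. Let the first actions pay zero and the second actions pay $-y_1+2y_2$ and $-2y_1-y_2$, where $y_c$ is the excess mass on the second action relative to an interior equilibrium. A product of the two equalizers has eigenvalue $-4$. Yet every pairwise comparison protocol acts here as an impartial one, so the equilibrium is stable by [6].

### D. Verifying the Criterion

The first case includes the medium access game of [1].

**Corollary 2.** *Suppose that $r$ depends on $z$ through one linear aggregate. At a regular non-strict MSNE, exactly one class mixes, and it has two optimal policies $u,v$. The equalizers are bounded if and only if $\langle d^{s,v}-d^{s,u},A(z^v-z^u)\rangle<0$, and this sign does not depend on $s$.*

*Proof.* The matrix $A$ has rank at most one, and it is injective on $T$ by (R2). Hence $\dim T=1$. By Lemma 2 in Appendix A, one class has two optimal policies, they differ at a single state $s_0$, and the vectors $d^{s,v}-d^{s,u}$ are parallel. These vectors all have a positive entry at $(s_0,v(s_0))$, so the $\lambda_i$ share one sign. If it is negative, every $\Pi_i$ is zero. ∎

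The second case covers congestion games, whose reward Jacobians are symmetric and negative semidefinite.

**Theorem 4.** *For every transition kernel $\phi$ and every $\chi\ge1$ there is $\beta_0<1$ with the following property. If $\beta\ge\beta_0$, then every regular MSNE at which $A$ is symmetric and*

$$\langle y,Ay\rangle\le-\chi^{-1}\|A\|\,|y|^2\quad\text{for all }y\in T$$

*has bounded equalizers.*

*Proof.* See Appendix E. ∎

The threshold $\beta_0$ is the same for all protocols.

## V. Illustrative Example

### A. Model

There is one class, described as follows.

- *States:* The states are $1,\dots,n$. The next state is uniform, whatever the current state and action.
- *Actions:* A player stays idle ($a=0$) or uses the shared resources ($a=1$).
- *Reward:* With $q_s=z[s,1]$, the reward is $r(z)[s,a]=s+a\,[H(q^\star-q)]_s$. Here $H$ is symmetric positive definite and $q^\star\in(0,1/n)^n$.

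Actions do not affect transitions, so equilibrium outcomes minimize $\langle q-q^\star,H(q-q^\star)\rangle$ over $[0,1/n]^n$. Hence $q=q^\star$ at every MSNE, for every $\beta$. All policies are optimal there, and the values $V^\star(s)$ are distinct.

Identify $T$ with $\mathbb R^n$ through $q$. For $i=(s,u,v)$ and $\zeta=v-u\in\{-1,0,1\}^n$,

$$e_i=\frac{\zeta}{n},\qquad\ell_i(y)=-\zeta_s(Hy)_s-\frac{\beta}{n(1-\beta)}\langle\zeta,Hy\rangle.\tag{2}$$

Thus (R2) holds. We choose $nq^\star$ outside all hyperplanes spanned by vertices of the unit cube, so that (R1) holds too.

### B. Stability Thresholds

**Proposition 1.**

1. *For $n=2$ and $H=\begin{pmatrix}5&2\\2&1\end{pmatrix}$, the equalizers are bounded if and only if $\beta\ge2-18/\sqrt{161}\approx0.581$.*
2. *For $n\ge3$ and $H=I$, the equalizers are not bounded if $\beta<n/(n+1)$.*

*Proof.* See Appendix F. ∎

In the first game, the discount factor does not move the equilibrium, but it decides whether all responsive pairwise comparison protocols sustain it under slow revisions. The second game shows that $\beta_0$ in Theorem 4 must depend on the kernel.

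## VI. Conclusion

Bounded equalizers extend the stability theorem of [1] from strict to regular MSNE when revisions are slow and protocols are responsive. In generic single-class games, they characterize stability under all responsive imitative and pairwise comparison protocols.

Several questions remain open. We do not treat fast revisions at non-strict MSNE, or excess payoff protocols in classes with three or more optimal policies. With several mixing classes, the criterion is sufficient but not necessary. Finally, when it fails, a particular protocol may still be stable.

## Appendix

### A. Preliminaries

For $V\in\mathbb R^{\mathcal S}$, let $(\Gamma V)[s,a]=V(s)-\beta\sum_{s'}\phi(s'|s,a)V(s')$. Telescoping gives

$$\langle d^{s,u},\Gamma V\rangle=V(s).\tag{3}$$

Conversely, for a reward vector $g$, the function $V(s)=\langle d^{s,u},g\rangle$ satisfies $\Gamma V=g$ on the pairs used by $u$.

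**Lemma 1.** *Fix a reward vector $g$, let $V$ be its optimal value function, and put $\Delta=\Gamma V-g$. A policy is optimal from one state if and only if it uses only pairs with $\Delta=0$. It is then optimal from every state. The same holds after restricting the action sets.*

*Proof.* The Bellman equation [14, Chapter 6] gives $\Delta\ge0$. By (3), $V(s)-\langle d^{s,u},g\rangle=\langle d^{s,u},\Delta\rangle$. By irreducibility, $d^{s,u}$ is positive on every pair used by $u$. ∎

Take $g=r(z^\star)$, and let $\mathcal B^c$ be the set of pairs of class $c$ with $\Delta=0$. Put $k^c=|\mathcal B^c|-|\mathcal S^c|$. Let $D^c$ be the span of the vectors $d^{s,v}-d^{s,u}$ with $s\in\mathcal S^c$ and $u,v\in\mathcal U^c_\star$.

**Lemma 2.** *We have $\dim D^c\le k^c=\dim T^c$.*

*Proof.* Fix an optimal $u_0$, and project $T^c$ onto the $k^c$ coordinates of $\mathcal B^c$ that $u_0$ does not use. Changing $u_0$ at one state shows that this projection is onto. An element of its kernel is a $P_{u_0}$-invariant signed measure of total mass zero, so it vanishes. Hence $\dim T^c=k^c$.

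By (3), the map $V\mapsto(\Gamma V)|_{\mathcal B^c}$ is injective on $\mathbb R^{\mathcal S^c}$, and its range is orthogonal to $D^c\subset\mathbb R^{\mathcal B^c}$. Hence $\dim D^c\le k^c$. ∎

Write $D=\bigoplus_cD^c$. Under (R2), Lemma 2 shows that

$$y\mapsto\langle\,\cdot\,,Ay\rangle\ \text{ is a bijection from $T$ onto the dual of $D$.}\tag{4}$$

Define $M_i:T\to T$ by $M_iy=\ell_i(y)e_i$. For a spanning set $U$, let $\mathcal I_U$ consist of the indices whose two policies lie in $U$.

**Lemma 3.** *Let $U$ be spanning. If $\ell_i(y)\ne0$ for some $i\in\mathcal I$ of class $c$, then the vectors $M_{i'}y$ with $i'\in\mathcal I_U$ of class $c$ span $T^c$.*

*Proof.* The policies in $U$ use every pair of $\mathcal B^c$. Otherwise that coordinate would vanish on $T^c$ and hence on every optimal $z^v$, which is false.

Suppose that, for every $s\in\mathcal S^c$, the number $\langle d^{s,u},Ay\rangle$ takes one value $V(s)$ on $U\cap\mathcal U^c_\star$. Then $Ay=\Gamma V$ on $\mathcal B^c$. By (3), every $\ell_i(y)$ of class $c$ vanishes, a contradiction.

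So for some $s$ this number is not constant. Join two policies of $U\cap\mathcal U^c_\star$ when their numbers differ. The resulting graph is complete multipartite with at least two parts, so it is connected. Its edges therefore give vectors $e_{i'}$ that span $T^c$, and each has $\ell_{i'}(y)\ne0$. ∎

**Lemma 4.** *A regular MSNE has bounded equalizers if and only if the semigroup $\mathcal G$ generated by the maps $\exp(tM_i)$, $t\ge0$, is bounded.*

*Proof.* Distinct policies use different pairs, so $e_i\neq0$ and $d^{s,v}\ne d^{s,u}$. By (4), $M_i\ne0$. Since $M_i^2=\lambda_iM_i$, the map $\exp(tM_i)$ is unbounded in $t$ if $\lambda_i\ge0$. If $\lambda_i<0$, it equals $e^{\lambda_it}I+(1-e^{\lambda_it})\Pi_i$. This is a convex combination of $I$ and $\Pi_i$ that tends to $\Pi_i$, which gives both implications. ∎

### B. Proof of Theorem 1

We use Sard's theorem in the manner of Harsanyi [15]. Let $\mathcal B\subset\mathcal K$ contain at least one action at each state. Let $Z^c$ be the affine hull of the vectors $m^cz^u$, where $u\in\mathcal U^c$ uses only pairs in $\mathcal B$. By the proof of Lemma 2, $Z=\prod_cZ^c$ has dimension $|\mathcal B|-|\mathcal S|$. Therefore

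$$\Psi(z,V,\Delta)=\Gamma V-r(z)-\Delta$$

is a $C^1$ map from an open subset of $Z\times\mathbb R^{\mathcal S}\times\mathbb R^{\mathcal K\setminus\mathcal B}$ to $\mathbb R^{\mathcal K}$, and these spaces have equal dimension.

Call a point *exceptional* if one of the following holds:

- it is a critical point of $\Psi$;
- an entry of $\Delta$ outside $\mathcal B$ vanishes;
- two entries of $V$ coincide;
- for some $c$, the block $z^c$ lies in a proper affine subspace of $Z^c$ spanned by vectors $m^cz^u$.

The critical values are null by Sard's theorem. The other exceptional points form a null set, and so does their $C^1$ image. Choose $b$ outside all these images, for all of the finitely many $\mathcal B$.

Consider an MSNE for $r+b$, with outcome $z$, optimal value $V$, and $\Delta$ as in Lemma 1. Take $\mathcal B=\operatorname{supp}z$. Then $\Delta$ vanishes on $\mathcal B$ and $b=\Psi(z,V,\Delta)$, so this point is not exceptional. Hence $\mathcal B=\bigcup_c\mathcal B^c$, the values are distinct, and (R1) holds.

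Finally, let $y\in T$ satisfy $\ell_i(y)=0$ for all $i$. Then $Ay=\Gamma V'$ on $\mathcal B$ for some $V'$. Thus $(y,V',\Gamma V'-Ay)$ lies in the kernel of $D\Psi$, so $y=0$. This is (R2). ∎

### C. Proof of Theorem 2

Let $N$ be a norm for which all equalizers are nonexpansive. The first step turns this into strict contraction.

**Lemma 5.** *Let $U$ be spanning and $0<\underline w\le\bar w$. Consider measurable weights $w_i(t)\in[0,\bar w]$ with $w_i(t)\ge\underline w$ for $i\in\mathcal I_U$. Along $\dot y=\sum_iw_i(t)M_iy$, the norm $N$ is nonincreasing. Moreover, $N(y(1))\le qN(y(0))$ for some $q<1$ that does not depend on the weights.*

*Proof.* With $p_i=|\lambda_i|w_i$, the equation reads $\dot y=\sum_ip_i(t)(\Pi_i-I)y$. Its solution is

$$y(t)=e^{-\int_0^t\sum_ip_i}\sum_{m\ge0}\ \sum_{i_1,\dots,i_m}\left(\int_{0<t_1<\dots<t_m<t}\ \prod_{l=1}^mp_{i_l}(t_l)\,dt_l\right)\Pi_{i_m}\cdots\Pi_{i_1}y(0).\tag{5}$$

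The coefficients are nonnegative and sum to one, which proves the first claim.

Let $\underline p=\underline w\min_i|\lambda_i|$ and $\bar P=\exp\big(\underline p\sum_{i\in\mathcal I_U}(\Pi_i-I)\big)$. At $t=1$, each coefficient in (5) is at least $\epsilon=\exp(-\bar w\sum_i|\lambda_i|)$ times the corresponding coefficient of $\bar P$. Hence

$$N(y(1))\le\epsilon N(\bar Py(0))+(1-\epsilon)N(y(0)).$$

It suffices to show that $\bar P$ has operator norm less than one.

Otherwise there is $y$ with $N(\bar Py)=N(y)=1$. Choose a linear functional $\nu$ of dual norm one with $\nu(\bar Py)=1$. Every product $P$ of equalizers indexed by $\mathcal I_U$, including the empty product, has a positive coefficient in $\bar P$. Therefore $\nu(Py)=1$ for all such $P$.

Let $E'$ be the span of these points $Py$, and let $E=E'\cap\ker\nu$. Then $\dim E<\dim E'$. For $i\in\mathcal I_U$, we have $M_iE'\subset E$, because $M_iPy=|\lambda_i|(\Pi_iPy-Py)$.

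Let $J$ be the set of classes in which some $\ell_i$ does not vanish on $E'$. Lemma 3 gives $T^c\subset E$ for $c\in J$. By (R2), the functionals $\ell_i$ of the classes in $J$ separate the points of $E'$. Lemma 2 now yields

$$\dim E'\le\sum_{c\in J}\dim D^c\le\sum_{c\in J}\dim T^c\le\dim E,$$

a contradiction. ∎

**Local coordinates.** Let $z^{\star c}$ be the block of $z^\star$ for class $c$, and put $x_u=\sum_s\mu[s,u]$. Define

$$h[s,u]=\mu[s,u]-x_u\eta^u(s),\qquad\xi=\sum_{u\text{ not optimal}}x_u,\qquad y=\sum_c\sum_{u\in\mathcal U^c_\star}x_u\Big(z^u-\frac{z^{\star c}}{m^c}\Big)\in T.$$

These are linear in $\mu$, and $\mathcal E$ is their common zero set in $X$. Hoffman's bound [16] states that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Hence $\omega=|y|+|h|+\xi$ is comparable to $\operatorname{dist}(\mu,\mathcal E)$ on $X$.

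We also have $z(\mu)-z^\star=y+O(|h|+\xi)$. So for $i=(s,u,v)$, as $\omega\to0$,

$$F^s_v-F^s_u=\ell_i(y)+O(|h|+\xi)+o(|y|).\tag{6}$$

**Lemma 6.** *For protocols as in Theorem 2, the following hold near $\mathcal E$, with constants independent of the rates $R^c$.*

1. *The quantity $-\dot\xi$ is a continuous function of $\mu$ that is zero if $\xi=0$ and positive otherwise. Without excess payoff protocols, $\dot\xi\le-\kappa_0\xi$ for some $\kappa_0>0$.*
2. *Net flows that involve a nonoptimal policy are $O(\xi)$. For $i=(s,u,v)\in\mathcal I$,*
$$j^s_{uv}=w_i(F^s_v-F^s_u)+O(\xi),\qquad L\min\{\mu[s,u],\mu[s,v]\}^2\le w_i\le K.$$

*Proof.* Near $\mathcal E$, every state has mass bounded away from zero, and nearly all of it uses optimal policies. Each optimal policy beats each nonoptimal one by a fixed margin. Fix a state $s$, let $\bar\sigma$ be its vector of policy shares, and let $F_v\ge F_u$.

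For pairwise comparison and imitative protocols, respectively,

$$j^s_{uv}=\mu[s,u]\tau_{uv}\qquad\text{and}\qquad j^s_{uv}=\mu[s,u]\bar\sigma_v(\pi_{uv}-\pi_{vu}).$$

Both $\tau_{uv}$ and $\pi_{uv}-\pi_{vu}$ are Lipschitz, vanish when $F_v=F_u$, and are positive when $F_v>F_u$. For the latter, take $k=u$ in the definition. Together with responsiveness, this gives claim 2. By compactness of $\mathcal E$, both factors are bounded below when $u$ is nonoptimal and $v$ is optimal. This gives claim 1.

Under a separable excess payoff protocol, nonoptimal policies have negative excess payoffs and receive no inflow. In a state with nonoptimal mass, the best policy has a positive excess payoff. This gives claim 1 and the first part of claim 2. If $u,v$ are the two optimal policies, then $\hat F_v=\bar\sigma_u(F_v-F_u)+O(\xi)$ and $[\hat F_u]_+=O(\xi)$. Substituting in $j^s_{uv}=\mu[s,u]\tau_v-\mu[s,v]\tau_u$ gives the rest. ∎

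By Lemma 6 and (6), we have $|f|+|\dot x|\le K\omega$ and

$$\dot y=\sum_iw_iM_iy+O(|h|+\xi)+o(|y|).\tag{7}$$

Each $P_u^\top-I$ is Hurwitz on the vectors with zero sum. Measuring $h$ in a quadratic Lyapunov norm for these matrices, we obtain $\alpha>0$ such that

$$\tfrac{d}{dt}|h|\le-\alpha R|h|+K|f|\quad\text{almost everywhere.}\tag{8}$$

**Stability estimate.** Every point of $\mathcal E$ dominates a fixed positive multiple of one of the finitely many vertices of $\mathcal E$. By (R1), there is thus $\delta_0>0$ such that every $\bar\mu\in\mathcal E$ has a spanning set $U$ with $\bar\mu[s,u]\ge2\delta_0$ for all $u\in U$ and all $s$.

Follow a trajectory for as long as $\omega\le\delta$. During any unit time interval, $x$ changes by $O(\delta)$ and $h=O(\delta)$. So the trajectory stays within $O(\delta)$ of a single point of $\mathcal E$. For small $\delta$, there is then a spanning set $U$ with $w_i\ge L\delta_0^2$ on $\mathcal I_U$ throughout that interval.

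There are finitely many spanning sets. By Lemma 5, the transition matrix of the linear part of (7), from time $t'$ to time $t$, is bounded by $Ke^{-2\kappa(t-t')}$. Here $K$ and $\kappa>0$ do not depend on the rates or on small $\delta$. We take $\kappa\le\kappa_0$ when $\kappa_0$ is defined.

Write $\|g\|_t=\sup_{t'\le t}e^{\kappa t'}|g(t')|$. Given $\varepsilon>0$, choose $\delta$ so that the last term of (7) is at most $\varepsilon|y|$. Variation of constants in (7) and (8) gives, for $\alpha R>\kappa$,

$$\|y\|_t\le K\big(|y(0)|+\|h\|_t+\|\xi\|_t+\varepsilon\|y\|_t\big),$$

$$\|h\|_t\le|h(0)|+\frac{K}{\alpha R-\kappa}\big(\|y\|_t+\|h\|_t+\|\xi\|_t\big).$$

For small $\varepsilon$ and large $R$, these imply

$$\omega(t)\le Ke^{-\kappa t}\big(\omega(0)+\|\xi\|_t\big).\tag{9}$$

Since $\xi$ is nonincreasing, (9) gives $\omega(t)\le2K\omega(0)$. Trajectories that start close enough to $\mathcal E$ therefore satisfy $\omega<\delta$ forever, and $\mathcal E$ is Lyapunov stable. Lemma 6 and compactness give $\xi\to0$. Hence $e^{-\kappa t}\|\xi\|_t\to0$, and $\omega\to0$.

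Without excess payoff protocols, $\|\xi\|_t\le\xi(0)$, so the convergence is exponential. Then $\dot x$ is integrable, and $\mu(t)$ converges to a point of $\mathcal E$.

If $\mu^\star$ is strict, then $y=0$ and $|f|\le K\xi$. In that case (8) gives (9) for every $R>0$, provided we also take $\kappa<\alpha R$. ∎

### D. Proof of Theorem 3

We construct an expanding curve in $T$ and then a protocol that makes the population follow it.

For $y\in T\setminus\{0\}$, let

$$\mathcal C(y)=\Big\{\sum_iw_iM_iy:\ w_i>0\text{ for all }i\Big\}.$$

Only one class mixes, so (R2) and Lemma 3 show that the vectors $M_iy$ span $T$. The map $(y,w)\mapsto(y,\sum_iw_iM_iy)$ is therefore a submersion, and the graph of $\mathcal C$ is open. Each $\mathcal C(y)$ is a convex cone that is unchanged by positive scaling of $y$. Call a piecewise smooth path in $T\setminus\{0\}$ *admissible* if its one-sided velocities lie in these cones.

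**Step 1: an expanding curve.** We claim that there are $\Lambda>1$ and an admissible smooth injective immersion $\gamma:\mathbb R\to T\setminus\{0\}$ with $\gamma(t+1)=\Lambda\gamma(t)$.

If $y\in\mathcal C(y)$ for some $y$, take $\gamma(t)=e^ty$. Assume from now on that this never happens. Then no $\mathcal C(y)$ contains $0$, because an open cone containing $0$ is all of $T$. In particular, admissible velocities never vanish.

By Lemma 4, the vectors with bounded $\mathcal G$-orbit form a proper subspace. It is invariant under every $M_i$, so the spanning property forces it to be $\{0\}$. Put $M=\sum_iM_i$. The flows of $M_i+\epsilon M$ are admissible and approximate those of $M_i$. Hence admissible paths from any point reach arbitrarily large norms. If $\dim T=1$, this contradicts $y\notin\mathcal C(y)$, so $\dim T\ge2$.

Choose points $y_0,y_1,\dots$ with $|y_{l+1}|\ge2|y_l|$, joined by admissible paths whose last pieces are $t\mapsto e^{(t-1)M}y_{l+1}$, $t\in[0,1]$. By openness and compactness of the unit sphere, there is $\epsilon>0$ such that adding $tb$ to such a piece preserves admissibility whenever $|b|\le\epsilon|y_{l+1}|$.

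Pick $l<l'$ such that $y_l/|y_l|$ and $y_{l'}/|y_{l'}|$ are within $\epsilon$ of each other. Adjusting the last piece gives an admissible path from $y_l$ to $\Lambda y_l$, where $\Lambda=|y_{l'}|/|y_l|\ge2$.

This path is a loop in the compact manifold obtained from $T\setminus\{0\}$ by identifying $y$ with $\Lambda y$. Say that a loop has *degree* $m$ if its lift multiplies the starting point by $\Lambda^m$. Ours has degree one. Since the cones are convex and their graph is open, we may round its corners and perturb it slightly in $C^1$ without losing admissibility.

By general position [17], a perturbation makes the loop embedded if $\dim T\ge3$. If $\dim T=2$, a perturbation leaves only finitely many transverse double points. Cutting at these points splits the loop into simple loops whose degrees sum to one. Keep one of positive degree and round its corners. It remains simple, because two admissible velocities at the same point are never opposite.

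Lifting the resulting embedded loop, and renaming $\Lambda^m$ as $\Lambda$, proves the claim.

**Step 2: a tube around the curve.** For small $\theta>0$, the tubular neighborhood theorem gives unique smooth coordinates $(\varsigma,n)$ on a neighborhood of

$$\mathcal T=\{\gamma(\varsigma)+n:\ n\perp\gamma'(\varsigma),\ |n|\le\theta\Lambda^\varsigma\}.$$

All estimates are uniform, by compactness modulo scaling. In particular, $|y|$ is comparable to $\Lambda^\varsigma$, and $\psi(y):=\gamma'(\varsigma(y))$ lies in $\mathcal C(y)$ on $\mathcal T$.

Suppose that a path in $\mathcal T$ satisfies

$$|\dot y-\psi(y)|\le\varepsilon|y|.\tag{10}$$

For small $\theta$ and $\varepsilon$, differentiating the coordinates gives

$$\dot\varsigma=\frac{\langle\gamma',\dot y\rangle}{|\gamma'|^2-\langle n,\gamma''\rangle}\ge\frac12,\qquad\frac d{dt}|n|\le\varepsilon|y|.$$

The radius $\theta\Lambda^\varsigma$ grows at rate at least $\frac12\theta\Lambda^\varsigma\ln\Lambda$. Fix $\varepsilon$ so small that this exceeds $\varepsilon|y|$. The path then cannot leave $\mathcal T$, and

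$$|y(t')|\le K\Lambda^{-(t-t')/2}|y(t)|\qquad\text{for }t'\le t.\tag{11}$$

The submersion property gives local smooth positive solutions of $\sum_iw_i(y)M_iy=\psi(y)$. Glue them by a partition of unity on the compact quotient, using $w_i=1$ away from the tube. This yields smooth functions $w_i$ on $T\setminus\{0\}$ that solve the equation on $\mathcal T$ and satisfy $w_i(\Lambda y)=w_i(y)$. They are bounded above and away from zero. By this scaling, the functions $w_i(y)[\pm\ell_i(y)]_+$, set to zero at the origin, are Lipschitz on $T$.

**Step 3: the protocol.** By (R1), each optimal $z^v$ is an affine combination of the vectors $z^u$ used at $\mu^\star$. Shifting small amounts of mass accordingly gives $\bar\mu\in\mathcal E$ that is positive on all optimal policies.

By (4), there is a unique $\hat y(\mu)\in T$ with

$$F^s_v(\mu)-F^s_u(\mu)=\ell_i(\hat y(\mu))\quad\text{for all }i=(s,u,v).$$

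By (6), $\hat y=y+O(|h|+\xi)+o(|y|)$.

A player in any single state $s$ of the mixing class can recover $\hat y$. Indeed, suppose that $\ell_{(s,u,v)}(y)=0$ for all optimal $u,v$. Apply Lemma 1 to the reward $Ay$, with actions restricted to $\mathcal B^c$. All these policies then tie from every state, so $y=0$ by (R2). Hence $\hat y(\mu)=Y_sF^s(\mu)$ for a linear map $Y_s$.

Let $\mathcal F_s$ be the image under $F^s$ of a small neighborhood of $\mathcal E$. These sets are at positive distance from one another, because the values $V^\star(s)$ are distinct. For distinct optimal $u,v$ and $F\in\mathcal F_s$, set

$$\tau_{uv}(F)=\frac{w_i(Y_sF)}{\bar\mu[s,u]}\,[F_v-F_u]_+,$$

where $i$ is the index of $s$ and $\{u,v\}$.

By Step 2, this function is Lipschitz on $\bigcup_s\mathcal F_s$. It lies between $L[F_v-F_u]_+$ and $K[F_v-F_u]_+$ for some $L,K>0$. Extend it to a Lipschitz function of all $F$, and truncate the extension between these two bounds. For the remaining pairs of policies, use $[F_v-F_u]_+$. This defines a responsive pairwise comparison protocol that does not depend on the rates $R^c$.

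**Step 4: escape.** For each large integer $m$, choose an initial condition with

$$h=0,\qquad\xi=0,\qquad y=\gamma(-m),\qquad|\mu-\bar\mu|\le K|y|.$$

This is possible because $\bar\mu$ is positive on all optimal policies. By Lemma 6, $\xi$ remains zero near $\mathcal E$.

The net flow of index $i$ equals $w_i(\hat y)\ell_i(\hat y)$ times $\mu[s,u']/\bar\mu[s,u']$, where $u'$ is the worse of its two policies. Hence there is $\delta\in(0,1)$, independent of the rates, such that (10) holds whenever

$$y\in\mathcal T,\qquad|\mu-\bar\mu|\le\delta,\qquad|h|\le\delta|y|.$$

When $|h|=\delta|y|$, inequality (8) gives $\frac d{dt}(|h|-\delta|y|)\le(K-\alpha R\delta)|y|$, which is negative for large $R$. So the first and third conditions persist for as long as the second does.

By (11), $|y|$ grows exponentially during this time. There is therefore a first time $t_1$ with $|\mu(t_1)-\bar\mu|=\delta$. Using $|\dot x|\le K|y|$ and (11),

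$$\delta\le K\Big(|y(0)|+\int_0^{t_1}|y|\,dt+|h(t_1)|\Big)\le K|y(t_1)|.$$

Thus $\operatorname{dist}(\mu(t_1),\mathcal E)$ is bounded below independently of $m$, while $\mu(0)\to\bar\mu\in\mathcal E$. ∎

### E. Proof of Theorem 4

The following norm is a variant of the convex sets that Dupuis and Ishii [12] use for normal reflection. We give a direct construction.

**Lemma 7.** *Let finitely many unit vectors span a $k$-dimensional space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Call the spans of their subsets flats. Let $\vartheta\in(0,1]$ be a lower bound on the distance from each of these vectors to each flat that does not contain it. Put $\theta=(\vartheta/3)^k$. There is a norm $N$ with the following property. If $e$ or $-e$ is one of the vectors, $y\ne0$, and $(e,y)\le\theta\|y\|$, then the one-sided derivative of $N$ at $y$ in direction $e$ is nonpositive.*

*Proof.* Set $\epsilon_0=0$ and $\epsilon_j=(\vartheta/3)^{k-j}$ for $1\le j\le k$. Define

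$$N(y)^2=\max_E\frac{\operatorname{dist}(y,E)^2}{1-\epsilon_{\dim E}^2},$$

where $E$ ranges over the proper flats, including $\{0\}$.

Let $\|y\|=1$, and let a flat $E$ of dimension $j$ attain the maximum. Write $y=y_E+y'$ with $y_E\in E$ and $y'\perp E$. It suffices to prove $(y',e)\le0$. This is clear if $e\in E$, so assume otherwise.

Comparing $E$ with $\{0\}$ gives $\|y'\|^2\ge1-\epsilon_j^2$, so $\|y_E\|\le\epsilon_j$. Put $E'=E+\mathbb Re$ and $t^2=\|y'\|^2-\operatorname{dist}(y,E')^2$, with $t\ge0$. Comparing $E$ with $E'$ gives

$$t^2\ge\|y'\|^2\,\frac{\epsilon_{j+1}^2-\epsilon_j^2}{1-\epsilon_j^2}\ge\frac89\,\epsilon_{j+1}^2.$$

This also holds if $E'$ is the whole space, since $\epsilon_k=1$. Therefore $|(y',e)|\ge\vartheta t\ge\frac{\sqrt8}{3}\vartheta\epsilon_{j+1}$. On the other hand, $(y',e)\le\theta+\epsilon_j\le\frac23\vartheta\epsilon_{j+1}$. Hence $(y',e)<0$. ∎

To prove the theorem, assume $T\ne\{0\}$. Then $A\neq0$ by (R2), and we may normalize $\|A\|=1$ without changing the equalizers. The inner product $(y,y')=-\langle y,Ay'\rangle$ on $T$ satisfies $\chi^{-1}|y|^2\le\|y\|^2\le|y|^2$.

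The vectors $e_i$ come from a finite list determined by $\phi$. So Lemma 7 applies to the vectors $e_i/\|e_i\|$, with $\theta$ bounded below in terms of $\phi$ and $\chi$ only.

By irreducibility, $(1-\beta)d^{s,u}\to z^u$ as $\beta\to1$. Hence there is $\beta_0(\phi,\chi)<1$ such that, for $\beta\ge\beta_0$,

$$|(1-\beta)\ell_i(y)+(e_i,y)|\le\theta\|e_i\|\|y\|\quad\text{for all }i\text{ and }y\in T.$$

If $\ell_i(y)\ne0$, the unit vector $e$ in the direction of $M_iy$ therefore satisfies $(e,y)\le\theta\|y\|$. So $N$ is nonincreasing along every flow $\dot y=M_iy$, and Lemma 4 completes the proof. ∎

### F. Proof of Proposition 1

**Claim 1.** Put $g=\beta/(2-\beta)$ and use the coordinates $p=Hy$. By (2), all $\lambda_i$ are negative exactly when $g>1/3$. The threshold found below exceeds $1/3$, so we may assume this.

Let $c=3(5+2g)/(7+3g)$, which exceeds $2$. The equalizers are of four types, and each type preserves one functional.

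| Type | $\zeta$ | Direction $H\zeta$ | Range spanned by | Preserved functional |
|---|---|---|---|---|
| 1 | $(0,1)$ | $(2,1)$ | $(1,0)$ | $\nu_1=2p_2-p_1$ |
| 2 | $(1,0)$ | $(5,2)$ | $(0,1)$ | $\nu_2=(5p_2-2p_1)/c$ |
| 3 | $(1,1)$ | $(7,3)$ | $(-g,1)$ or $(-1/g,1)$ | $\nu_3=(7p_2-3p_1)/3$ |
| 4 | $(1,-1)$ | $(3,1)$ | $(g,1)$ or $(1/g,1)$ | $\nu_4=5(3p_2-p_1)/(3c)$ |

Let $N=\max_j|\nu_j|$. An equalizer of type $j$ is nonexpansive if $N=|\nu_j|$ on its range. For type 1, this follows from $c>2$.

On the line $p=(t,1)$, the slopes of $\nu_3,\nu_2,\nu_4$ are negative and increase in that order. We have $\nu_3=\nu_2$ at $t=-g$, $\nu_2=\nu_4$ at $t=0$, and $\nu_1=\nu_3-1/3$ everywhere. All four functionals are positive for $t\le0$. Hence $N=\nu_3$ for $t\le-g$ and $N=\nu_2$ at $t=0$, which settles types 2 and 3.

For $t\ge0$, the largest functional is $\nu_4$ and the smallest is $\nu_1$. Their sum decreases in $t$. So both equalizers of type 4 are nonexpansive if

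$$(\nu_1+\nu_4)(1/g,1)\ge0.\tag{12}$$

Conversely, suppose that (12) fails. Start from $(1,0)$, where $|\nu_3|=1$. Apply in turn the equalizers with ranges spanned by $(-g,1)$, $(0,1)$, and $(1/g,1)$. The result has $|\nu_4|=1$, and therefore $|\nu_1|>1$. The equalizer of type 1 sends it to a multiple of $(1,0)$ of modulus greater than one. The powers of this product are unbounded.

Finally, (12) reads $5(3g-1)(7+3g)\ge9(5+2g)(1-2g)$, that is, $81(1+g)^2\ge161$. Since $1+g=2/(2-\beta)$, this is the stated threshold.

**Claim 2.** For each state $s$, let $\zeta^s$ have entry $-1$ at $s$, entries $+1$ at $s+1$ and $s+2$ modulo $n$, and zeros elsewhere. Let $i_s$ be a corresponding index at state $s$. Since $\sum_s\zeta^s=\mathbf 1$, equation (2) gives

$$\sum_sM_{i_s}\mathbf 1=\frac1n\Big(1-\frac{\beta}{n(1-\beta)}\Big)\mathbf 1.$$

This eigenvalue is positive when $\beta<n/(n+1)$. With bounded equalizers, however, the expansion (5) would make $\exp(t\sum_sM_{i_s})$ bounded for $t\ge0$. ∎
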